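\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\begin{center}
\Large
{\bf A short proof of the Hirose--Mano theorem on asymptotic
bias reduction via penalized likelihoods}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\small

{\bf Abstract.}
Hirose and Mano gave a differential condition on a penalty under which
a plug-in estimator agrees in expectation with the minimum variance
unbiased estimator, with error $o(n^{-1})$. A short self-contained proof
is presented. A directional derivative of the log-likelihood is added to
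the estimand, after which the parameter estimate is needed only to first
order and the $(-1)$-Laplacian comes from the product rule. The argument
uses fewer derivatives and moments than the original. Two assumptions
that are tacit in the original proof, on the choice of the root and on
the tail of the estimator, are stated, and examples show that neither
can be omitted.

\smallskip
{\it Key Words.}
Bartlett identities, bias reduction, information geometry,
one-step estimator, penalized likelihood

\smallskip
2020 {\it Mathematics Subject Classification Numbers.}
Primary 62F12; Secondary 62B11, 62F10

\normalsize

\section{Introduction}
\label{sect:intr}

Let $x=(x_1,\ldots,x_n)$ be an independent sample from a density in a
parametric model $M=\{p(\cdot;\xi):\xi\in\Xi\}$, with $\Xi$ open in
$\mathbb{R}^d$, and let $l(\xi)=\sum_k\log p(x_k;\xi)$ be the
log-likelihood. The real quantity $f(\xi)$ to be estimated is the
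{\it estimand}. It is {\it $U$-estimable} when some statistic has
expectation $f(\xi)$ under every $\xi$. Such a statistic with the least
variance at every $\xi$ is a {\it uniform minimum variance unbiased
estimator} (UMVUE).

The maximum likelihood estimator of $\xi$ generally has a bias of order
$n^{-1}$, whose coefficient was calculated by Cox and Snell \cite{CS68}.
Firth \cite{Fir93} cancelled this term by modifying the score. Hirose
and Mano \cite{HM} treated an arbitrary estimand. They let $\hat\xi$
maximize $l^*=l+\tilde l$, where the non-random penalty $\tilde l$
satisfies
\begin{equation}\label{cond}
  \beta:=\langle{\rm grad}f,{\rm grad}\,\tilde l\rangle
  +\frac12\Delta^{(-1)}f=o(n^{-1})
\end{equation}
in the notation recalled in Section~\ref{subs:prel}. Their main result,
Theorem~2.6 of \cite{HM}, says that if a complete sufficient statistic
$t$ exists, then $f(\hat\xi)$ coincides with the UMVUE up to
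$O(n^{-1})$. As their proof specifies, this means that both estimators
are functions of $t$ and that their difference has expectation
$o(n^{-1})$.

The substance of the theorem is that $f(\hat\xi)$ has bias
$\beta+o(n^{-1})$. The proof in \cite{HM} imports a representation of
$\hat\xi$ from Das, Jiang and Rao \cite{DJR04} and substitutes it into a
higher-order expansion of the score equations. It then evaluates the
first two moments of the components of $\hat\xi$, converts the result
into Christoffel symbols, and finally expands $f$.

There are several related derivations. Gusev \cite{Gus76} obtained
moments of posterior modes in one dimension from higher-order stochastic
expansions, and Kosmidis and Lunardon \cite{KL24} used such expansions
for general estimating functions. Makalic and Schmidt \cite{MS26} found
the bias of a penalized estimator with the Cox--Snell expansion as a
hypothesis. The closest later work is that of Yano \cite{Yan26}, who
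recovered the formula of \cite{HM} within a second-order theory for
invariant measures of Markov processes. That theory is much broader; it
assumes a compact parameter manifold and moments of all orders.

This paper asks two questions. 1) Can the bias of $f(\hat\xi)$ be found
without expanding $\hat\xi$ to second order? 2) Can $\Delta^{(-1)}$ be
reached without a tensor calculation? One function answers both. Freeze
the vector $v={\rm grad}f$ at the true value $\xi_0$, and put
\begin{equation}\label{F}
  F(\xi):=f(\xi)+\sum_iv^i\partial_il(\xi).
\end{equation}
At $\hat\xi$, the functions $F$ and $f$ differ only by a penalty term.
At $\xi_0$, the derivative of $F$ is of order $n^{-1/2}$, so an error of
order $n^{-1}$ in $\hat\xi$ does not matter. The mean of the resulting
Taylor polynomial is read off from the product rule for the Laplacian
of $Fe^l$.

The ingredients have classical sources. Adding a multiple of the score
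to cancel a derivative is the idea behind one-step estimators and
Neyman's orthogonalization \cite{Ney59}; van der Laan et al.\
\cite{vdL25} use it for functionals of general $M$-estimands and bound
the quadratic remainder. Lemma~\ref{lemm:prod} below is a contracted
form of Bartlett's third identity \cite{Bar53}, and
Lemma~\ref{lemm:root} is a quantitative form of Cram\'er's argument for
a consistent root \cite{Cra46}. Our contribution is their combination
into a proof that otherwise needs only Taylor's theorem and elementary
facts about expectations, followed by the same appeal to sufficiency and
completeness as in \cite{HM}.

Section~\ref{sect:bias} states the results and compares the hypotheses
with those of \cite{HM}. Section~\ref{sect:exam} shows that the two tacit
assumptions of \cite{HM} are needed and that the conclusion cannot be
strengthened to closeness in probability. Section~\ref{sect:disc}
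contains closing comments, and the Appendix contains the proofs.

\section{Geometry of the plug-in bias}
\label{sect:bias}

\subsection{Preliminaries and regularity conditions}
\label{subs:prel}

Fix an arbitrary true value $\xi_0\in\Xi$ and a closed ball
$U\subset\Xi$ centered at it. Let $B$ be the closed ball of radius
$n^{-1/4}$ about $\xi_0$. The symbols $\E$ and $\Prob$ refer to $\xi_0$,
and {\it in formulas, a function written without its argument is
evaluated at $\xi_0$}, after any indicated differentiation. We write $D$
for the ordinary derivative in $\xi$, a dot for the Euclidean inner
product, and $|\cdot|$ for the Euclidean or operator norm. The letter
$K$ stands for constants depending on neither $n$ nor $x$.

Let $u=Dl$ be the score and $G=(g_{ij})=\E[uu^\top]$ the Fisher metric
of the whole sample. The error terms are controlled by the random
variable
\[
  Z:=1+\frac{|u|}{\sqrt n}+\frac{|D^2l+G|}{\sqrt n}
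  +\frac1n\sup_{\xi\in U}|D^3l(\xi)|.
\]
For a $\Xi$-valued statistic $\hat\xi$ and some $q>1$, we use the
following conditions.

\begin{itemize}
\item[C1:] The density is positive and $C^3$ in $\xi$, and
  $\int p\,dx=1$ can be differentiated three times under the integral
  sign at $\xi_0$.
\item[C2:] The eigenvalues of $G$ are at least $\lambda n$, for a
  constant $\lambda>0$.
\item[C3:] The functions $f$ and $\tilde l$ are $C^2$. The penalty may
  depend on $n$, but its first two derivatives are $O(1)$ uniformly
  on $U$.
\item[C4:] $\sup_n\E Z^{4q}<\infty$.
\item[C5:] (Choice of the root.) Outside an event of probability
  $O(n^{-q})$, if $l^*$ has a stationary point in $B$, then $\hat\xi$ is
  such a point.
\item[C6:] (Tail.) $\E[|f(\hat\xi)|1_{N_n}]=o(n^{-1})$ for any events
  $N_n$ with $\Prob(N_n)=O(n^{-q})$.
\end{itemize}

Condition C5 does not assert that a root exists near $\xi_0$; we shall
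prove this. It holds with no exceptional event if, for instance,
$\hat\xi$ maximizes $l^*$ and $l^*$ has only one stationary point.

By C1 and the Leibniz rule, the derivatives of orders one to three of
the joint density $e^l$ integrate to zero. In particular, $\E u=0$ and
$\E D^2l=-G$. Set
\[
  z:=G^{-1}u,\qquad v:=G^{-1}Df,\qquad
  L:=\sum_{i,j}g^{ij}\partial_i\partial_j,
\]
where $(g^{ij})=G^{-1}$. The vector $v$ and the coefficients of $L$ do
not vary with $\xi$. We have $\E[zz^\top]=G^{-1}$ and
$\langle{\rm grad}f,{\rm grad}\,\tilde l\rangle=v\cdot D\tilde l$.
The $(-1)$-connection \cite{AN00} has the symbols
\[
  \Gamma^{(-1)}_{ij,k}=\E[(\partial_i\partial_jl+u_iu_j)u_k]
  =\int u_k\,\partial_i\partial_je^l\,dx,
\]
so the $(-1)$-Laplacian of \cite{HM} is
\begin{equation}\label{lap}
  \Delta^{(-1)}f:=Lf-\sum_{i,j,k}g^{ij}\Gamma^{(-1)}_{ij,k}v^k
  =Lf-\int(v\cdot u)\,Le^l\,dx.
\end{equation}

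\subsection{The condition for second-order unbiasedness}
\label{subs:main}

The function \eqref{F} has two immediate properties:
\begin{equation}\label{two}
  f(\xi)=F(\xi)+v\cdot D\tilde l(\xi)\ \text{ if }Dl^*(\xi)=0,
  \qquad\text{and}\qquad DF=(G+D^2l)v.
\end{equation}
A third is the following identity, which is exact for every $n$. It is
proved in Appendix~\ref{appe:prod}.

\begin{lemma}\label{lemm:prod}
  Under C1--C4, $\ \E[LF+2DF\cdot z]=\Delta^{(-1)}f$.
\end{lemma}

About the root itself we need only first-order information, which
Appendix~\ref{appe:root} derives by a deterministic argument.

\begin{lemma}\label{lemm:root}
  Assume C1--C3 and let $n$ be large. If $Z\le\lambda n^{1/4}/4$, then
  $l^*$ has a stationary point in $B$, and every such point $\xi_0+h$
  satisfies
  \[
    |h|\le KZ/\sqrt n,\qquad |h-z|\le KZ^3/n.
  \]
\end{lemma}

Expanding $F$ about $\xi_0$, with $z$ in place of $h$ and
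$A:=\E D^2F$ in place of the Hessian, suggests approximating
$f(\hat\xi)$ by
\[
  Q:=f+v\cdot u+v\cdot D\tilde l+DF\cdot z+\frac12z\cdot Az.
\]
Since $\E[z\cdot Az]={\rm tr}(AG^{-1})=\E LF$, Lemma~\ref{lemm:prod}
gives
\begin{equation}\label{EQ}
  \E Q=f(\xi_0)+\beta.
\end{equation}
The approximation is justified in Appendix~\ref{appe:bias}.

\begin{lemma}\label{lemm:bias}
  Under C1--C5, there are events $\cE$ with $\Prob(\cE^c)=O(n^{-q})$
  such that
  \begin{equation}\label{L1}
    \E|f(\hat\xi)1_\cE-Q|=o(n^{-1}).
  \end{equation}
  If C6 also holds, then
  \begin{equation}\label{bias}
    \E f(\hat\xi)-f(\xi_0)=\beta+o(n^{-1}).
  \end{equation}
\end{lemma}

This leads to the theorem of Hirose and Mano, together with its
converse; see Appendix~\ref{appe:main}. As usual, any choice among
several maximizers is understood to depend on the data only through the
function $l^*$ modulo additive constants.

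\begin{theorem}\label{theo:main}
  Suppose that $M$ has a complete sufficient statistic $t$ and that $f$
  is $U$-estimable. Let $\hat\xi$ be the maximum penalized likelihood
  estimator. Then $f(\hat\xi)$ and the UMVUE $\delta$ are functions of
  $t$. At every $\xi_0$ where C1--C6 hold,
  \[
    \E[f(\hat\xi)-\delta]=\beta+o(n^{-1}).
  \]
  Thus $f(\hat\xi)$ coincides with the UMVUE up to $O(n^{-1})$ if and
  only if the penalty satisfies \eqref{cond}.
\end{theorem}

\subsection{Comparison with the original conditions}
\label{subs:comp}

Hirose and Mano assume a smooth density, $f\in C^3$, a penalty
$\tilde l=O(1)$ in $C^4$, and conditions B1--B6 of their Appendix~A.2,
which involve moments of an order $r\ge9$. These assumptions, as used in
their proof, give C1--C6 with $q=r/8$.

Their proofs of Proposition~2.1 and Lemma~2.2 differentiate under the
integral sign as in C1 and treat the derivatives of the penalty as
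$O(1)$, as in C3. Condition C2 is B4. Condition C4 follows from B5, with
only $r/2$ moments needed. Here the third derivative is taken with a
supremum over a ball, as in their condition A5. The display of B5 omits
this supremum, but B5 is introduced as a specialization of A5, and A5 is
required for their appeal to \cite{DJR04}.

Conditions C5 and C6 are not listed in \cite{HM}, but both are used.
First, the proof of their Lemma~2.2 identifies $\hat\xi$ with a root
that lies within $o(n^{-1/3})$ of $\xi_0$ outside an event of
probability $O(n^{-r/8})$. Any such estimator satisfies C5.

Second, B6 requires $|\hat\xi|\le Kn^s$ with $0<s<r/16-1/2$, in order to
discard the exceptional event. The proof of their Lemma~2.4 discards it
for $f(\hat\xi)$ as well, which presupposes control of $f$ away from
$\xi_0$. If $|f(\xi)|\le K(1+|\xi|^2)$, then B6 gives C6, because
$2s-r/8<-1$. If C5 holds with no exceptional event, we may take $q=r/4$,
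and then quartic growth is allowed. No case is lost by our treatment of
the tail: by \eqref{EQ} and \eqref{L1}, which need no growth condition,
formula \eqref{bias} holds for an integrable $f(\hat\xi)$ exactly when
$\E[f(\hat\xi)1_{\cE^c}]=o(n^{-1})$.

\begin{remark}
  Lemma~\ref{lemm:bias} contains Lemma~2.4 of \cite{HM} and does not
  require $U$-estimability. Applied to $f(\xi)=\xi^i$ and
  $f(\xi)=(\xi-\xi_0)^i(\xi-\xi_0)^j$, it also gives both moment
  formulas of their Lemma~2.2.
\end{remark}

\section{Examples on the scope of the theorem}
\label{sect:exam}

The examples in this section are not used in the proofs. Each satisfies
B1--B6 of \cite{HM} and C1--C4, with a penalty that is $O(1)$ on compact
subsets of $\Xi$. This is the sense in which the penalties used in
\cite{HM}, such as $\log(1+\sigma^2)$, are $O(1)$.

\subsection{The choice of the root and the tail}

In the next two examples the UMVUE is the sample mean $\bar x$, and
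$v\cdot u=\bar x-f(\xi_0)$. The integral in \eqref{lap} therefore equals
$Lf$, so $\Delta^{(-1)}f=0$. The penalties vanish on $U$ for large $n$,
and hence $\beta=0$.

\begin{example}
  Take Bernoulli trials with success probability $f(\xi)=\xi\in(0,1)$.
  Let $\tilde l(\xi)=n^2\chi(n\xi)$, where $\chi\ge0$ is smooth,
  supported in $[1/2,2]$, and $\chi(1)=1$. For $n\ge3$ we have
  $l^*(1/n)\ge n^2-n\log n>0$, whereas $l^*\le0$ off the support of the
  penalty. So a global maximizer exists, is at most $2/n$, and has bias
  tending to $-\xi_0$. Condition C6 holds since $f$ is bounded. Thus C5
  cannot be omitted.
\end{example}

\begin{example}
  Take ${\rm N}(\theta,1)$ observations with $\theta=f(\xi)=\tan\xi$ and
  $|\xi|<\pi/2$, so that B6 is trivial. Let $\eta$ be smooth and
  non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on
  $[1,\infty)$. Then $\varphi(y)=y+\eta(y-n)e^{y^3}$ is an increasing
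  diffeomorphism of $\mathbb{R}$. Define the penalty by
  $d\tilde l/d\theta=n\{\theta-\varphi^{-1}(\theta)\}$, with
  $\tilde l=0$ for $\theta\le n$. Since
  $dl^*/d\theta=n\{\bar x-\varphi^{-1}(\theta)\}$, the only stationary
  point is the global maximizer, and C5 holds. But
  $f(\hat\xi)=\varphi(\bar x)$ has infinite expectation for every $n$.
  Thus C6 cannot be omitted.
\end{example}

\subsection{The sense of coincidence with the UMVUE}

One might hope that the difference $f(\hat\xi)-\delta$ is itself
$o_p(n^{-1})$. This is false in general. Portnoy \cite{Por77} showed
that even first-order equivalence in exponential families requires a
condition such as lattice support or a bounded density; see also
Mattner \cite{Mat96}. The following example is of that kind.

\begin{example}
  Let $p(y;\xi)\propto e^{\xi y}$ on $\{0,1,\sqrt2\}$ with $0<\xi<1$,
  and let $f(\xi)=p(0;\xi)$. The complete sufficient statistic
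  $\sum_kx_k$ determines the three counts, so $\delta$ is the proportion
  of zeros. As $f'<0$ on $[0,1]$, the equation $\beta=0$ has a smooth
  solution $\tilde l$ on $[0,1]$ that does not depend on $n$. Subtract
  from it a smooth convex function that vanishes on $[1/n,1-1/n]$ and
  diverges at both endpoints. For large $n$, the function $l^*$ is then
  strictly concave and has a maximizer, and C1--C6 and \eqref{cond}
  hold.

  By \eqref{L1}, $f(\hat\xi)=f+vu+O_p(n^{-1})$. Hence
  $\sqrt n\{f(\hat\xi)-\delta\}$ is asymptotically normal with the
  variance of $ax_1-1_{\{x_1=0\}}$, where $a=nv$ is a constant. This
  variance is positive, because the indicator is not an affine function
  on the three support points.
\end{example}

\section{Discussion}
\label{sect:disc}

The first question of Section~\ref{sect:intr} is settled by
\eqref{two}. The second-order part $h-z$ of the estimator is multiplied
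only by factors of order $n^{-1/2}$, so it has to be bounded but never
calculated. The second is settled by Lemma~\ref{lemm:prod}: the
connection term of $\Delta^{(-1)}$ is the term of the product rule in
which both derivatives fall on the density. The theorem of \cite{DJR04},
the moments of the components of $\hat\xi$, the derivatives of the
metric, the fourth derivatives of $l$ and the third derivatives of $f$
are all dispensed with.

The regression models treated in \cite{HM} have independent observations
with different densities $p_k$. Identical distribution enters our
argument only through \eqref{eps} below. If each $p_k$ satisfies C1, the
proof therefore applies unchanged whenever \eqref{eps} holds. It is
enough that $\E|D^3l-\E D^3l|^2=o(n^2)$ and
$\E\sup_U|D^4l|^2=O(n^2)$, since the quantity $\varepsilon$ there is at
most $o(1)+Kn^{-1}|D^3l-\E D^3l|+Kn^{-5/4}\sup_U|D^4l|$.

\appendix

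\section{Proofs}

\subsection{Proof of Lemma~\ref{lemm:prod}}
\label{appe:prod}

As functions of $\xi$, we have $Fe^l=fe^l+v\cdot De^l$. Apply $L$ at
$\xi_0$ and integrate over $x$. On the right, every term containing a
derivative of $e^l$ integrates to zero, so $\int L(Fe^l)\,dx=Lf$. On the
other hand, the product rule gives
\[
  L(Fe^l)=(LF+2DF\cdot z)\,e^l+(f+v\cdot u)\,Le^l.
\]
Both terms are integrable by C4. By \eqref{lap} and $\int Le^l\,dx=0$,
the second has integral $Lf-\Delta^{(-1)}f$. Hence the first has
integral $\Delta^{(-1)}f$. \qed

\subsection{Proof of Lemma~\ref{lemm:root}}
\label{appe:root}

Take $n$ so large that $B\subset U$ and the first two derivatives of
$\tilde l$ have norm at most $\sqrt n$ on $U$. The definition of $Z$
then gives $|Dl^*|\le\sqrt nZ$ and, for $\xi_0+h\in B$,
$|D^2l^*(\xi_0+h)+G|\le\sqrt nZ+nZ|h|$. Integrating along the segment
from $\xi_0$, we obtain
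\begin{equation}\label{lin}
  |Dl^*(\xi_0+h)-Dl^*+Gh|\le(\sqrt nZ+nZ|h|)|h|
  \le\frac{\lambda n}2|h|,
\end{equation}
where the last step uses $Z\le\lambda n^{1/4}/4$ and $|h|\le n^{-1/4}$.
With C2, this yields
\[
  h\cdot Dl^*(\xi_0+h)\le|h|\Bigl(\sqrt nZ-\frac{\lambda n}2|h|\Bigr).
\]
The right side is negative when $|h|=n^{-1/4}$. So the maximum of $l^*$
over $B$ is attained in the interior, at a stationary point. At any
stationary point in $B$ the left side vanishes, whence
$|h|\le2Z/(\lambda\sqrt n)$. The first inequality in \eqref{lin} now
gives $|Gh-u|\le|D\tilde l|+KZ^3$. Multiplying by $G^{-1}$ and using
$Z\ge1$ gives the bound on $h-z$. \qed

\subsection{Proof of Lemma~\ref{lemm:bias}}
\label{appe:bias}

Let $\cE$ be the event that $Z\le\lambda n^{1/4}/4$ and $\hat\xi$ is a
stationary point of $l^*$ in $B$. Markov's inequality with C4,
Lemma~\ref{lemm:root} and C5 give $\Prob(\cE^c)=O(n^{-q})$. By C2, C4
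and \eqref{two},
\begin{equation}\label{size}
  |v|\le K/n,\qquad |z|+|DF|\le KZ/\sqrt n,\qquad |A|\le K.
\end{equation}
We also have
\begin{equation}\label{eps}
  \E\varepsilon^2\to0,\qquad\text{where}\quad
  \varepsilon:=\sup_{\xi\in B}|D^2F(\xi)-A|.
\end{equation}
Indeed, $D^2F(\xi)$ is the average of the i.i.d.\ matrices
$Y_k(\xi)=D^2\{f(\xi)+nv\cdot D\log p(x_k;\xi)\}$, and $nv$ does not
depend on $n$. Therefore, in $L^2$ norm,
\[
  \|\varepsilon\|_2\le
  \Bigl\|\sup_{\xi\in B}|Y_1(\xi)-Y_1(\xi_0)|\Bigr\|_2
  +\Bigl\|\frac1n\sum_kY_k(\xi_0)-A\Bigr\|_2.
\]
Here $Y_1$ is continuous, and $\sup_U|Y_1|$ is square integrable by C4
with $n=1$. So the first term tends to zero by dominated convergence,
and the second is $O(n^{-1/2})$.

On $\cE$, put $h=\hat\xi-\xi_0$. By \eqref{two} and Taylor's theorem for
$F$, there is a point $\xi'\in B$ such that
\begin{align*}
  f(\hat\xi)-Q={}&v\cdot\{D\tilde l(\hat\xi)-D\tilde l\}
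  +DF\cdot(h-z)+\frac12(h+z)\cdot A(h-z)\\
  &+\frac12h\cdot\{D^2F(\xi')-A\}h.
\end{align*}
By C3, Lemma~\ref{lemm:root} and \eqref{size}, the first three terms are
bounded in absolute value by $KZ^4n^{-3/2}$, and the last by
$K\varepsilon Z^2/n$. Off $\cE$ we use $|Q|\le K(1+Z^2/n)$, which
follows from \eqref{size}. Since $\E Z^4$ is bounded, the
Cauchy--Schwarz inequality gives
\[
  n\,\E|f(\hat\xi)1_\cE-Q|\le
  K\bigl\{n^{-1/2}+\|\varepsilon\|_2+n\Prob(\cE^c)
  +\Prob(\cE^c)^{1/2}\bigr\}\to0.
\]
This is \eqref{L1}. Under C6 the indicator may be removed, and
\eqref{EQ} gives \eqref{bias}. \qed

\subsection{Proof of Theorem~\ref{theo:main}}
\label{appe:main}

This last step is the same as in \cite{HM}. The factorization criterion
(Theorem~1.6.5 of \cite{LC98}) says that, for a sufficient statistic
$t$, the joint density has the form $a_\xi(t(x))b(x)$ almost everywhere.
Apply it on a countable dense set of $\xi$ and use continuity. Outside
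one null set, $t$ then determines the function $l^*$ up to an additive
constant, and so it determines $\hat\xi$.

The Lehmann--Scheff\'e theorem (Theorem~2.1.11 of \cite{LC98}) says
that, for a complete sufficient $t$, a $U$-estimable estimand has an
almost surely unique unbiased estimator $\delta$ that is a function of
$t$, and that $\delta$ is the UMVUE. Since $\E\delta=f(\xi_0)$, the
assertion follows from \eqref{bias}. \qed

\begin{thebibliography}{99}

\bibitem{AN00}
Amari, S. and Nagaoka, H. (2000).
{\it Methods of Information Geometry.}
American Mathematical Society, Providence.

\bibitem{Bar53}
Bartlett, M. S. (1953).
Approximate confidence intervals. II. More than one unknown parameter.
{\it Biometrika} {\bf 40}, 306--317.

\bibitem{CS68}
Cox, D. R. and Snell, E. J. (1968).
A general definition of residuals.
{\it J. R. Stat. Soc. Ser. B} {\bf 30}, 248--275.

\bibitem{Cra46}
Cram\'er, H. (1946).
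{\it Mathematical Methods of Statistics.}
Princeton University Press, Princeton.

\bibitem{DJR04}
Das, K., Jiang, J. and Rao, J. N. K. (2004).
Mean squared error of empirical predictor.
{\it Ann. Statist.} {\bf 32}, 818--840.

\bibitem{Fir93}
Firth, D. (1993).
Bias reduction of maximum likelihood estimates.
{\it Biometrika} {\bf 80}, 27--38.

\bibitem{Gus76}
Gusev, S. I. (1976).
Asymptotic expansions associated with some statistical estimates in the
smooth case. II. Expansions of moments and distributions.
{\it Teor. Veroyatnost. i Primenen.} {\bf 21}, 16--33.

\bibitem{HM}
Hirose, M. Y. and Mano, S. (2020).
Asymptotic bias reduction of maximum likelihood estimates via penalized
likelihoods with differential geometry. arXiv:2011.14747.
(Numbering follows the version with this title. In the version titled
``A Bayesian construction of asymptotically unbiased estimators'', the
main result is Theorem~3.8.)

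\bibitem{KL24}
Kosmidis, I. and Lunardon, N. (2024).
Empirical bias-reducing adjustments to estimating functions.
{\it J. R. Stat. Soc. Ser. B} {\bf 86}, 62--89.

\bibitem{LC98}
Lehmann, E. L. and Casella, G. (1998).
{\it Theory of Point Estimation,} 2nd ed. Springer, New York.

\bibitem{MS26}
Makalic, E. and Schmidt, D. F. (2026).
Asymptotic theory and first-order bias of the Wallace--Freeman
estimator. arXiv:2604.01568.

\bibitem{Mat96}
Mattner, L. (1996).
Complete order statistics in parametric models.
{\it Ann. Statist.} {\bf 24}, 1265--1282.

\bibitem{Ney59}
Neyman, J. (1959).
Optimal asymptotic tests of composite statistical hypotheses.
In {\it Probability and Statistics: The Harald Cram\'er Volume}
(U. Grenander, ed.), 213--234. Almqvist \& Wiksell, Stockholm.

\bibitem{Por77}
Portnoy, S. (1977).
Asymptotic efficiency of minimum variance unbiased estimators.
{\it Ann. Statist.} {\bf 5}, 522--529.

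\bibitem{vdL25}
van der Laan, L., Bibaut, A., Kallus, N. and Luedtke, A. (2025).
Automatic debiased machine learning for functionals of nonparametric
M-estimands. arXiv:2501.11868.

\bibitem{Yan26}
Yano, S. (2026).
Invariant measures as estimators: second-order stochastic expansions and
bias reduction. arXiv:2609.39355.

\end{thebibliography}

\end{document}
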